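# Faster Value Learning Finds the Relevant Token in Single-Location Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In single-location regression, one token at a hidden position determines the label. An attention layer solves the task when its key locates that token and its value reads the label. Marion et al. (2025) proved that gradient descent finds this solution from a special manifold defined by the unknown parameters, and left random initialization open. We settle this problem in high dimension. With equal learning rates and a fixed inverse temperature $\lambda$, the recovery probability tends to one for $\lambda<\sqrt3/2$ and is zero for $\lambda>\sqrt3/2$. In the regime $\lambda\to0$, where the layer is Bayes optimal, we compute the recovery probability explicitly. It tends to $1/2$ when $\lambda^2\log d\to0$. In the remaining runs, the key and the value exchange roles and reach the Bayes risk with vanishing attention on the relevant token. The ratio of the two learning rates decides the outcome in this regime. Any fixed advantage for the value gives recovery, and any fixed advantage for the key gives the exchange.

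## 1 Introduction

Attention layers (Vaswani et al., 2017) often have to retrieve one informative token from a long sequence. Single-location regression (Marion et al., 2025) is a basic statistical model of this task. The relevant token is marked along an unknown direction $k^\star$, and the label is its coordinate along a second unknown direction $v^\star$. A simplified attention layer with parameters $(k^\star,v^\star)$, called the oracle, is asymptotically Bayes optimal.

Whether training finds the oracle is less clear. The existing convergence theorem assumes that the initial key is exactly orthogonal to $v^\star$ and the initial value is exactly orthogonal to $k^\star$. A learner cannot arrange this without information about the answer. A random initialization violates these conditions by only about $d^{-1/2}$, but its useful signal is equally small, so the violation cannot be ignored.

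We analyze training from a uniformly random initialization. The layer has two trainable vectors:

- the **key** $k$, which sets the attention weights, and
- the **value** $v$, which sets what each token contributes to the prediction.

Let $r$ be the key learning rate divided by the value learning rate. Let $L$ be the sequence length and $\gamma^2$ the variance of the relevant token. We obtain the following probabilities of convergence to the oracle, up to $o(1)$ as $d\to\infty$.

| Inverse temperature | Learning rates | Recovery probability |
|---|---|---|
| fixed, $\lambda<\sqrt3/2$ | $r<r_c$, for an explicit $r_c>1$ | $1$ |
| fixed, $\lambda>\sqrt3/2$ | any $r$ | $0$ |
| $d^{-1/2}\ll\lambda\ll L^{-1/2}$ | $r<1$ | $1$ |
| $d^{-1/2}\ll\lambda\ll L^{-1/2}$ | $r=1$ | $\frac2\pi\arctan\big(d^{\gamma^2\lambda^2}\big)$ |
| $d^{-1/2}\ll\lambda\ll L^{-1/2}$ | $r>1$ | $0$ |

The last three rows reflect a race in which both vectors try to align with $v^\star$. The two compete through a stiff nonlinear term. We identify two indefinite quadratic forms from whose derivatives this term cancels, and use them to show that the early leader keeps its lead.

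## 2 Related Works

Marion et al. (2025) introduced the model, expressed its risk through five overlaps, and proved asymptotic Bayes optimality of the oracle when $\lambda\sqrt d\to\infty$ and $\lambda\sqrt L\to0$. They proved that projected gradient descent with small steps converges to $\pm(k^\star,v^\star)$ from generic points of the invariant manifold
$$\{k\cdot v^\star=v\cdot k^\star=k\cdot v=0\}.$$
They examined initialization on the whole sphere numerically and found it sensitive to $\lambda$. We treat their model and algorithm without the manifold assumption.

Duranthon et al. (2025) compare the statistical performance of attention nonlinearities on this task. Catteau et al. (2026) study head specialization in a variant whose value matrix is fixed, so no exchange of roles can occur. For softmax attention on Gaussian mixtures, Gabet et al. (2026) prove global convergence within an invariant subspace.

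Separate learning rates for the two parts of attention have been used before. Tian et al. (2023) assume a much faster decoder. Vashisht and Ramaswamy (2026) treat the ratio as a control parameter, as we do, and show that it sets the sharpness of attention when both parts move along fixed directions. Here it selects the directions. Cancelling a shared gradient factor in a difference of squares is the balancedness technique of Arora et al. (2018) and Du et al. (2018). Races between small initial overlaps also govern multi-spiked tensor PCA (Ben Arous et al., 2024).

## 3 Problem Setting

Let $k^\star,v^\star\in\mathbb R^d$ be orthonormal and put $m=\sqrt{d/2}$. Given a hidden position $j\in[L]$, the tokens are independent, with
$$z_j\sim\mathcal N(mk^\star,\gamma^2I),\qquad z_\ell\sim\mathcal N(0,I)\quad(\ell\ne j).$$
The label $y$ is $z_j\cdot v^\star$ plus independent centered noise of variance $\varepsilon^2$. For unit vectors $k,v$, the predictor and its risk are
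$$f(z)=\sum_{\ell=1}^L\operatorname{erf}(\lambda z_\ell\cdot k)\,z_\ell\cdot v,\qquad R(k,v)=\mathbb E\,(y-f(z))^2 .$$

We draw $k(0)$ and $v(0)$ independently and uniformly from the sphere, and run
$$\dot k=-\frac r{2\gamma^2}(I-kk^\top)\nabla_kR,\qquad \dot v=-\frac1{2\gamma^2}(I-vv^\top)\nabla_vR. \tag{1}$$
Projected gradient descent (PGD) adds $\alpha$ times these right-hand sides to $(k,v)$ and renormalizes. The numbers $\gamma,r>0$ and $\varepsilon$ are fixed, and $d\to\infty$ in one of two regimes.

**Assumption 1 (fixed temperature).** Both $\lambda>0$ and $L\ge2$ are fixed.

**Assumption 2 (Bayes-optimal window).** $L\ge2$, $\lambda^2d\to\infty$ and $\lambda^2L\to0$.

A trajectory *recovers* if it converges to $\pm(k^\star,v^\star)$. For $\iota\in(0,1)$, it is *$\iota$-swapped* if all of its limit points satisfy
$$|k\cdot v^\star|\ge1-\iota,\qquad \lambda m|k\cdot k^\star|\le\iota,\qquad R\le\varepsilon^2+\iota .$$

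## 4 Isolating the Two Competing Solutions

The risk depends on the overlaps
$$\zeta=(\kappa,\eta,\theta,\nu,\rho)=(k\cdot k^\star,\;k\cdot v^\star,\;v\cdot k^\star,\;v\cdot v^\star,\;k\cdot v).$$
Put $B=\lambda m$, $x=B\kappa$, $w=B\theta$, $\sigma=\lambda\gamma$ and $n=L-1$. In both regimes $B\to\infty$. For $\xi\sim\mathcal N(0,1)$, define
$$A(x)=\mathbb E\operatorname{erf}(x+\sigma\xi),\qquad S(x)=\mathbb E\operatorname{erf}^2(x+\sigma\xi),\qquad V=S-A^2 .$$
Finally, let
$$N=\frac{2n\lambda}{\gamma\sqrt{\pi(1+2\lambda^2)}},\qquad q=\frac2{\sqrt{1+4\lambda^2}},\qquad \mu=\frac{wA}\sigma+N\rho .$$

We rearrange the risk formula of Marion et al. (2025) as follows.

**Proposition 1.** We have $R=R_0+2\gamma^2F$, where $R_0=\varepsilon^2+\gamma^2+\gamma^2S(0)+n\,\mathbb E\operatorname{erf}^2(\lambda\xi)$ and
$$F=-\nu A+\tfrac12\big(S-S(0)\big)+\Pi,$$
$$\Pi=\frac{\mu^2}2+\frac{w^2V}{2\sigma^2}+\frac{D\rho^2}2-\eta wA'-\sigma^2\eta\rho A''+w\rho S',$$
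$$D=\sigma^2S''+2\sigma NA'+N^2(q-1)/n .$$

For each $x$, the term $\Pi$ is a quadratic form in $(\eta,w,\rho)$, so it vanishes on the invariant manifold. Note that $q>1$ exactly when $\lambda<\sqrt3/2$.

To expand near the initialization, put $a=A'(0)$, $b=aB$, $X=A(x)$, $W=aw$ and $U=\|(X,W,\nu,\eta,\rho)\|$. Then
$$F=\Big(\frac{\beta_1X^2}2-\nu X\Big)+\Big(\frac{\beta_2W^2}2-\eta W\Big)+\frac{\mu^2+D(0)\rho^2}2+O(U^3), \tag{2}$$
where
$$\beta_1=\frac1{\sqrt{1+4\sigma^2}}<1,\qquad \beta_2=\frac{1+2\sigma^2}{2\sigma^2}\arcsin\frac{2\sigma^2}{1+2\sigma^2}>1 .$$

The first bracket rewards the intended roles. The second rewards a key aligned with $v^\star$ and a value correlated with $k^\star$. Their growth rates under (1) are the positive solutions of
$$g_1\Big(\beta_1+\frac{g_1}{rb^2}\Big)=1,\qquad g_2\Big(\frac{\beta_2}r+\frac{g_2}{rb^2}\Big)=1. \tag{3}$$
Thus $g_1=1/\beta_1+o(1)$ and $g_2=r/\beta_2+o(1)$. The rates are equal at
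$$r_c=\beta_2/\beta_1>1 .$$

## 5 Optimization Trajectories under Different Learning Rates

The lemmas below hold under Assumption 2, or under Assumption 1 with $\lambda<\sqrt3/2$. Lemmas 1 and 2 concern deterministic initializations with $m\zeta(0)\to\zeta^\circ$ and $\nu^\circ\eta^\circ\ne0$. Constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, never depend on $d$.

We first show that the linear rates describe early training.

**Lemma 1 (the race).** Let $g=\max(g_1,g_2)$. There are times $t_0=o(1)$ and $T_0$ with $u_0:=e^{gT_0}/m\asymp\lambda/\log^2B$ such that $\sup U+\int U\,dt=o(1)$ on $[t_0,T_0]$. At time $T_0$,
$$\nu=\frac{\nu^\circ e^{g_1T_0}}m+o(u_0),\qquad \eta=\frac{\eta^\circ e^{g_2T_0}}m+o(u_0),\qquad \rho=O(u_0),$$
$$\beta_1X=\nu+o(u_0),\qquad \beta_2W=\eta+o(u_0),\qquad F\le o(u_0^2).$$

We say that *the value leads* if, at time $T_0$,
$$\nu^2-\eta^2/r\ge cu_0^2,\qquad X^2-rW^2\ge cu_0^2,\qquad (r\beta_1-\beta_2)_+\log(1/u_0)\to0 .$$
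*The key leads* if the same holds with all three differences negated. The next lemma carries a lead through the nonlinear phase.

**Lemma 2 (the leader keeps its lead).** Suppose the value leads. There are $c,C>0$ such that the following holds for every small $\delta>0$ and all large $d$. At time $T_1=T_0+g_1^{-1}\log(\delta/u_0)$,
$$|X|\ge c\delta,\qquad F<-c\delta^2,$$
and $\sup U+\int U\,dt\le C\delta$ on $[T_0,T_1]$. If the key leads, the same holds with $g_2,W$ in place of $g_1,X$.

It remains to identify the limits. Write $\tau(x)=\frac12\mathbb E(1-\operatorname{erf}(x+\sigma\xi))^2$ and
$$E=F+\tfrac12(1+S(0))=(1-\nu)A+\tau(x)+\Pi,\qquad \Psi=\frac{\eta^2}{2r}-\log\nu .$$

**Lemma 3 (basin of the oracle).** There are constants $x_0,\delta_1>0$ such that, for large $d$, every trajectory entering
$$\mathcal T=\{x>x_0,\ \nu>0,\ \Psi+E<\delta_1\}$$
converges to $(k^\star,v^\star)$. This point is a strict local minimum and the only critical point in $\mathcal T$.

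**Lemma 4 (the sublevel sets split).** Under Assumption 2, fix $h>0$. For large $d$, the set $\{F<-h\}$ is the union of two sets at positive distance:

- $\Omega_1$, on which $|A|\ge c_h$ and $w=o(1)$;
- $\Omega_2$, on which $|w|\ge c_h$ and $x=o(1)$.

Every critical point in $\Omega_2$ has $|\eta|=1-o(1)$ and $R=\varepsilon^2+o(1)$. All these estimates are uniform.

### 5.1 Fixed Temperature

**Theorem 1.** Under Assumption 1, the flow (1) satisfies the following.

(a) If $\lambda<\sqrt3/2$ and $r<r_c$, it recovers with probability $1-o(1)$.

(b) If $\lambda>\sqrt3/2$, then for every $r$ and all large $d$, it recovers with probability zero.

There are $\bar\alpha_d>0$ such that both claims also hold for PGD with $\alpha\le\bar\alpha_d$.

Part (a) includes equal learning rates. In part (b), the oracle is a saddle point whose descent direction leaves the invariant manifold. An analysis restricted to that manifold cannot detect this direction.

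### 5.2 Bayes-Optimal Window

**Theorem 2.** Under Assumption 2, let
$$p_d=\begin{cases}1,&r<1,\\[2pt] \frac2\pi\arctan\big(d^{\gamma^2\lambda^2}\big),&r=1,\\[2pt] 0,&r>1.\end{cases}$$
The flow (1) recovers with probability $p_d+o(1)$. For every $\iota\in(0,1)$, it is $\iota$-swapped with probability $1-p_d+o(1)$. There are $\bar\alpha_d>0$ such that the same holds for PGD with $\alpha\le\bar\alpha_d$.

If $L\ge\log d$, Assumption 2 forces $\lambda^2\log d\to0$. Equal learning rates then recover the oracle in only half of the runs.

Both outcomes have risk $\varepsilon^2+o(1)$. At the oracle, the attention weight of the relevant token tends to one in absolute value. At a swapped limit it tends to zero. There, the nearly linear erf carries the label at scale $\lambda$, and the value amplifies the relevant token by a factor of order $1/\lambda$.

## 6 Conclusion

We determined when attention solves single-location regression from random initialization. At a fixed temperature and equal learning rates, the threshold is $\lambda=\sqrt3/2$. Throughout the Bayes-optimal window, training reaches the Bayes risk for every learning-rate ratio, but the ratio decides whether the attention weights identify the relevant token.

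## 7 Limitations

The results concern the population risk of the erf model at a constant temperature. They do not cover softmax, finite samples or temperature schedules. The errors in the probabilities and the step-size bound $\bar\alpha_d$ are not quantified. At a fixed temperature, we do not treat $\lambda=\sqrt3/2$, or $r\ge r_c$ with $\lambda<\sqrt3/2$.

## A Proposition 1 Proof and Basic Estimates

### A.1 Proposition 1 Proof

Write $z_j=mk^\star+\gamma Z$ with $Z$ standard Gaussian. The noiseless label is $\gamma Z\cdot v^\star$. The relevant token contributes $\gamma H$ to $f$, where
$$H=\operatorname{erf}(x+\sigma Z\cdot k)\,(w/\sigma+Z\cdot v).$$
Gaussian integration by parts gives
$$\mathbb EH=wA/\sigma+\sigma\rho A',\qquad \mathbb E[(Z\cdot v^\star)H]=\nu A+\eta wA'+\sigma^2\eta\rho A'',$$
$$\mathbb EH^2=(1+w^2/\sigma^2)S+2w\rho S'+\sigma^2\rho^2S''.$$

We use the standard identities
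$$A(x)=\operatorname{erf}\frac x{\sqrt{1+2\sigma^2}},\qquad S(0)=\frac2\pi\arcsin\frac{2\sigma^2}{1+2\sigma^2}.$$
The heat equation gives $S''(0)=2\partial_{\sigma^2}S(0)$. Hence $S(0)=\sigma^2a^2\beta_2$ and $S''(0)=2a^2\beta_1$.

The same formulas apply to each other token, with $x=w=0$ and $\lambda$ in place of $\sigma$. The sum over these $n$ tokens is independent of $Z$. Its mean is $\gamma N\rho$ and its second moment is
$$n\,\mathbb E\operatorname{erf}^2(\lambda\xi)+\gamma^2N^2\rho^2\big(1+(q-1)/n\big).$$
Expanding the squared error proves the proposition. ∎

### A.2 Notation and Equations of Motion

Put $\chi=n\lambda^2$. In both regimes,
$$\sigma^2\lesssim\chi\lesssim1,\qquad \sigma N\asymp N^2/n\asymp\chi .$$
The following facts hold uniformly for bounded $\sigma$.

- The first three derivatives of $A$ and $S$ are $O(e^{-cx^2})$. By the Gaussian Poincaré inequality, so are $V/\sigma^2$ and $V'/\sigma^2$, since $V'$ is twice the covariance of $\operatorname{erf}(x+\sigma\xi)$ and $\operatorname{erf}'(x+\sigma\xi)$. Taylor expansion then gives (2).
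- $V\ge\sigma^2A'^2$, by Cauchy–Schwarz against $\xi$.
- $S$ is even and $S'>0$ on $(0,\infty)$. Indeed, $S'$ is a Gaussian smoothing of an odd function that is positive there.
- $\tau$ and $-\tau'$ are positive and bounded away from zero on compact sets.

Also, $F\ge-R_0/(2\gamma^2)\ge-C$, and $F$ is invariant under $(k,v)\mapsto(-k,-v)$.

Subscripts denote partial derivatives in $(x,w,\nu,\eta,\rho)$. With $\psi=\mu/\sigma$,
$$
\begin{aligned}
F_w&=\psi A-\eta A'+wV/\sigma^2+\rho S', & F_\eta&=-wA'-\sigma^2\rho A'',\\
F_\rho&=\sigma N\psi+D\rho-\sigma^2\eta A''+wS', & F_x&=(1-\nu)A'+\tau'+\Pi_x,
\end{aligned}\tag{4}
$$
$$\Pi_x=\psi wA'+\frac{w^2V'}{2\sigma^2}+\frac{D'\rho^2}2-\eta wA''-\sigma^2\eta\rho A'''+w\rho S''.$$

Let $\ell_k=xF_x+\eta F_\eta+\rho F_\rho$ and $\ell_v=wF_w-\nu A+\rho F_\rho$. The flow is
$$\dot k=-r(BF_xk^\star+F_\eta v^\star+F_\rho v-\ell_kk),\qquad \dot v=-(BF_wk^\star-Av^\star+F_\rho k-\ell_vv).$$
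In particular,
$$
\begin{aligned}
\dot\kappa&=-r\big[BF_x(1-\kappa^2)-\kappa\eta F_\eta+(\theta-\kappa\rho)F_\rho\big], & \dot\eta&=-r(F_\eta+\nu F_\rho)+r\ell_k\eta,\\
\dot\theta&=-\big[BF_w(1-\theta^2)+\theta\nu A+(\kappa-\theta\rho)F_\rho\big], & \dot\nu&=A-\eta F_\rho+\ell_v\nu .
\end{aligned}\tag{5}
$$

Define $G\ge0$ by $G^2=-\dot F=|\dot k|^2/r+|\dot v|^2$. The overlaps satisfy $\dot\zeta=-(\Gamma+O(|\zeta|))\nabla_\zeta F$ with $\Gamma=\operatorname{diag}(r,r,1,1,1+r)$. For small $|\zeta|$, it follows that
$$|\nabla_\zeta F|\asymp G,\qquad \dot\zeta=-\Gamma\nabla_\zeta F+O(|\zeta|G). \tag{6}$$

### A.3 Estimates Near the Origin

Assume $\lambda<\sqrt3/2$, so that $D(0)>0$, and let $U$ be below a small constant. By (4),
$$\frac{F_x}{A'}=\beta_1X-\nu+\frac{\psi W}a+O(U^2),\qquad \frac{F_w}a=\beta_2W-\eta+\frac{\psi X}a+O(U^2). \tag{7}$$
Both left-hand sides are $O(G/B)$ by (6). Put $\omega=U+G$. Since $A'=a+O(U^2)$ and $|\zeta|\lesssim U$, we obtain
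$$
\begin{aligned}
\dot\nu&=X+O(U\omega), & \dot X&=rb^2\big[\nu-\beta_1X-\psi W/a+O(U^2+UG/B)\big],\\
\dot\eta&=rW+O(U\omega), & \dot W&=b^2\big[\eta-\beta_2W-\psi X/a+O(U^2+UG/B)\big],
\end{aligned}\tag{8}
$$
together with $\dot\rho=-(1+r)(N\mu+D(0)\rho)+O(U\omega)$.

Define
$$I=\nu^2+\frac{X^2}{rb^2}+\frac{\eta^2}r+\frac{W^2}{b^2}+\frac{2\rho^2}{1+r}.$$
The identity $\psi XW/a+N\rho\mu=\mu^2$ gives
$$\tfrac12\dot I\le(2\nu X-\beta_1X^2)+(2\eta W-\beta_2W^2)+CU^2\omega\le gI+CU^2\omega. \tag{9}$$
The second inequality follows from (3) and the AM–GM inequality. Finally, (2) gives
$$F\ge c(U^2+\mu^2)-CI. \tag{10}$$

### A.4 Estimates Away from the Origin

**Lemma 5.** On $\{F\le C\}$, both $w$ and $\mu$ are bounded. Fix $c_0>0$ and put $s=|\eta|+|\rho|+G/B$. On $\{F\le0,\ A\ge c_0\}$, for large $d$,
$$|\psi|+|F_w|\lesssim s,\qquad |w|+|F_\eta|+|F_\rho|\lesssim\chi s,\qquad |\Pi|+e^{cx^2}|\Pi_x|\lesssim\chi s^2,$$
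$$(1+x)|F_x|=o(1)\,(1+G^2).$$

*Proof.* We have $F\ge\frac12(\mu^2+w^2V/\sigma^2)-C(1+|w|)$. If $|x|\le1$, then $V/\sigma^2\ge c$. Otherwise $wA=\sigma\mu-\sigma N\rho$ gives $|w|\lesssim1+|\mu|$. In either case, $w$ and $\mu$ are bounded. In particular $\theta=O(1/B)$.

For $A\ge c_0$, substitute $w=(\sigma^2\psi-\sigma N\rho)/A$ into (4). This gives
$$F_w=\psi(A+V/A)+O(|\eta|+|\rho|),\qquad |w|+|F_\eta|+|F_\rho|\lesssim\chi(|\psi|+|\eta|+|\rho|).$$
The equation for $\dot\theta$ gives $|F_w|\lesssim(G+|\theta|+|F_\rho|)/B$. Absorbing the terms of order $|\psi|/B$ yields $|\psi|\lesssim s$. The remaining bounds in the first display of the lemma follow by substitution.

For the last claim, if $x\ge\sqrt B$, then $|F_x|\lesssim e^{-cx^2}(1+G^2)$. If $x\le\sqrt B$, then $\kappa=o(1)$, and the equation for $\dot\kappa$ gives $|F_x|\lesssim(1+G)/B$. ∎

## B Lemma 1 Proof

Put $\Lambda=\log B$.

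**Initial relaxation.** While $|\zeta|\lesssim1/m$, we have $|x|+|w|\lesssim\lambda$ and $N|\rho|\lesssim\chi/B$. Hence $F(0)=O(1)$, and Cauchy–Schwarz gives $\int_0^tG\lesssim\sqrt t$. We claim that in this region
$$xF_x+wF_w+\nu F_\nu+\eta F_\eta+2\rho F_\rho\ge c(x^2+w^2+\mu^2)-C|\zeta|^2. \tag{11}$$

Under Assumption 1, the left side equals
$$\tfrac12xS'(1+w^2/\sigma^2)+w^2S/\sigma^2+O\big(|\zeta|(|x|+|w|+|\zeta|)\big).$$
Here $xS'\ge cx^2$, $S\ge S(0)$ and $\mu^2\lesssim w^2+\rho^2$, which proves (11).

Under Assumption 2, $U=o(1)$. The term $\mu^2/2$ of $F$ contributes
$$2\mu^2+\mu w(xA'-A)/\sigma\ge\mu^2-Cx^6,$$
because $w/\sigma=O(1)$. The other terms contribute $\beta_1X^2+\beta_2W^2+O(|\zeta|U+U^3)$. This again proves (11).

Let $I_0=\nu^2+\theta^2+(\eta^2+\kappa^2)/r+2\rho^2/(1+r)$. By (6) and (11),
$$\dot I_0\le C(1+G)I_0-c(x^2+w^2+\mu^2).$$
Grönwall's inequality gives $I_0\le(1+o(1))I_0(0)$ on $[0,1/\Lambda]$, so the trajectory stays in the region. Integrating also gives
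$$\int_0^{1/\Lambda}(x^2+w^2+\mu^2)\,dt\lesssim m^{-2}.$$

Choose $t_0\le1/\Lambda$ at which the integrand is $O(\Lambda/m^2)$. Then $F(t_0)\lesssim\Lambda/m^2$ and $I(t_0)\lesssim m^{-2}$. By (6),
$$|\dot\nu|+|\dot\eta|\lesssim|x|+|w|+(1+G)/m.$$
Thus $\nu$ and $\eta$ change by $O(\Lambda^{-1/2}/m)$ before $t_0$.

**Linear growth.** Put $u(t)=e^{gt}/m$, and define $T$ by $u(T)=\lambda/\Lambda^2$. Fix a constant $K>1+m^2I(t_0)$ and suppose $I\le Ku^2$ up to a time $t\le T$. Since $F$ decreases, (10) and continuity give
$$U^2+\mu^2\lesssim\Lambda u^2,\qquad \int_{t_0}^tG^2\lesssim\Lambda u(t)^2 .$$
Apply Cauchy–Schwarz on unit intervals and sum the resulting geometric series. This yields
$$\int_{t_0}^t(\omega+|\psi|)\lesssim\sqrt\Lambda\,u(t)/\lambda\le\Lambda^{-3/2}. \tag{12}$$
By (9), $I/u^2\le m^2I(t_0)+O(\Lambda^{-1/2})$. So the assumed bound persists until $T$.

Set $\tilde\nu=\nu+g_1X/(rb^2)$ and $\tilde\eta=\eta+g_2W/b^2$. These differ from $\nu,\eta$ by $o(u)$. By (3) and (8),
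$$\dot{\tilde\nu}=g_1\tilde\nu+O\big(U(\omega+|\psi|)\big),\qquad \dot{\tilde\eta}=g_2\tilde\eta+O\big(U(\omega+|\psi|)\big).$$
Variation of constants and (12) bound the accumulated errors by $O(u/\Lambda)$. This proves the formulas for $\nu$ and $\eta$.

Finally, choose $T_0\in[T-1,T]$ with $G(T_0)\lesssim\sqrt\Lambda\,u(T_0)$. By (7), both $\beta_1X-\nu$ and $\beta_2W-\eta$ are $O(G/B+|\psi|U+U^2)=o(u_0)$. Also $F(T_0)\lesssim\Lambda/m^2=o(u_0^2)$. ∎

## C Lemma 2 Proof

The system (8), with its equation for $\rho$, keeps its form if we exchange $(\nu,X,\beta_1)$ with $(\eta,W,\beta_2)$, replace $r$ by $1/r$, and multiply time by $r$. The expansion (2) has the same symmetry. It therefore suffices to treat a leading value. By the sign symmetry and Lemma 1, we may take $\nu,X>0$ at $T_0$. Define
$$Q=\sqrt{\nu^2-\eta^2/r},\qquad Y=\sqrt{X^2-rW^2},\qquad \vartheta=(r\beta_1-\beta_2)_+,\qquad u(t)=u_0e^{g_1(t-T_0)}.$$

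**Cancellation.** The terms containing $\psi$ cancel from $X\dot X-rW\dot W$. Thus (8) gives
$$Q\dot Q=\nu X-\eta W+O(U^2\omega),$$
$$Y\dot Y=rb^2\big[\nu X-\eta W-\beta_1Y^2+(\beta_2-r\beta_1)W^2+O(U^3+U^2G/B)\big].$$
While $Q,Y>0$, both $\nu$ and $X$ stay positive, so $\nu X>|\eta W|$. Moreover,
$$(\nu X-\eta W)^2-Q^2Y^2=\big(\sqrt r\,\nu W-\eta X/\sqrt r\big)^2\ge0 .$$
Hence $\nu X-\eta W\ge QY$.

**Bootstrap.** Suppose that $U\le Ku$ and $Q,Y\ge u/K$ up to a time $t\le T_1$. For large $K$, these hold strictly at $T_0$. Write $C_K$ for constants that may depend on $K$. The cancellation gives
$$\dot Q\ge Y-C_Ku\omega,\qquad \dot Y\ge rb^2\big[Q-\beta_1Y-C_Ku(\vartheta+U+G/B)\big]. \tag{13}$$
By (10), $\int_{T_0}^tG^2\le C_Ku(t)^2$. Summing over unit intervals, and using $\vartheta(T_1-T_0)\to0$, we obtain
$$\int_{T_0}^t(\omega+\vartheta)\le C_K\delta .$$
We now improve each assumed bound.

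1. By (3), $g\le g_1+C\vartheta$. So (9) gives $I\le(C+C_K\delta)u^2$. Then (10) gives $U^2\le(C+C_K\delta)u^2$.

2. Let $P=Q+g_1Y/(rb^2)$. By (3) and (13), $\dot P\ge g_1P-C_Ku(\omega+\vartheta)$. Hence $P\ge(c-C_K\delta)u$. Since $P-Q=o(u)$, we get $Q\ge cu/2$ for small $\delta$.

3. For small $\delta$, (13) now gives
$$\frac d{dt}\frac Yu\ge cb^2-(rb^2\beta_1+g_1)\frac Yu-C_KbG .$$
By Cauchy–Schwarz, the convolution of $bG$ with $e^{-rb^2\beta_1t}$ is at most $C\|G\|_{L^2}\le C_K\delta$. Hence $Y/u\ge c-C_K\delta$.

Here $c$ and $C$ do not depend on $K$. Choosing $K$ large and then $\delta$ small closes the bootstrap on $[T_0,T_1]$. This proves the bounds on $U$ and gives $X\ge Y\ge cu$.

Finally, $G\gtrsim|F_\nu|\ge cu$ by (6). Therefore $F(T_1)\le o(1)-c\int_{T_0}^{T_1}u^2<-c'\delta^2$. ∎

## D Lemma 3 Proof

Take $x_0$ large enough that $A\ge3/4$ for $x\ge x_0$. In that range $|w|\lesssim\sigma|\mu|+\chi|\rho|$. Since $N^2(q-1)/n\ge c\chi$,
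$$\Pi\ge\tfrac12\mu^2+c\chi\rho^2-Ce^{-cx^2}(\mu^2+\chi\eta^2+\chi\rho^2).$$
Also $|\rho-\eta|\le|v-v^\star|$, so $\eta^2\le2\rho^2+4(1-\nu)$. After increasing $x_0$, we have for all $x\ge x_0$
$$\Pi+\tfrac18(1-\nu)\ge c\chi(\eta^2+\rho^2),\qquad E\ge\tau(x)+\tfrac12(1-\nu). \tag{14}$$
At the oracle, $E=\tau(B)$. Since $\tau$ is strictly decreasing, (14) shows that the oracle is a strict local minimum.

Choose a constant $\delta_1<\min(\tau(x_0),1/2)$. On the closure of $\mathcal T$ we then have $x>x_0$, $F<0$, $\nu\ge e^{-\delta_1}$ and $|\eta|\lesssim\sqrt{\delta_1}$.

Euler's identity gives $\eta F_\eta+wF_w+\rho F_\rho=2\Pi$. Together with (5), it yields
$$\dot\Psi=-2\Pi-(A-\eta F_\rho)\frac{1-\nu^2}\nu+\eta^2\ell_k .$$
By (4), $\tau'<0$ and Lemma 5, we have $\ell_k\le C(1-\nu+\chi s^2)$ and $|F_\rho|\lesssim\chi s$. Therefore
$$\dot\Psi\le-2\Pi-\tfrac34(1-\nu)+C|\eta|\,(1-\nu+\chi s^2).$$
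Now use (14), $s^2\lesssim\eta^2+\rho^2+G^2/B^2$ and $\dot E=-G^2$. For small $\delta_1$ and large $d$,
$$\frac d{dt}(\Psi+E)\le-c\,(\chi\eta^2+1-\nu). \tag{15}$$

Thus $\mathcal T$ is forward invariant and contains the limit points of its trajectories. These are critical points, as for any gradient flow on a compact manifold.

At a critical point in $\mathcal T$, (15) forces $\nu=1$ and $\eta=0$, so $\theta=\rho=0$. Then $0=\dot\kappa=-rB\tau'(x)(1-\kappa^2)$ forces $\kappa=1$. ∎

## E Lemma 4 Proof

Here $\sigma,\chi\to0$. On $\{F<-h\}$, Lemma 5 bounds $w$ and $\mu$, so
$$|wA|\le\sigma|\mu|+\sigma N=o(1).$$
On the other hand, $-h>F\ge-|A|-C|w|-C\chi$. Hence one of $|A|,|w|$ is at least $c_h$ and the other is $o(1)$. This is the splitting.

Consider a critical point in $\Omega_2$. By (4),
$$F_x=\psi wA'+O(1),\qquad F_\rho=\sigma N\psi+o(1),\qquad F_\eta=-aw+o(1).$$
We use three equations from (5) in turn.

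- From $\dot\kappa=0$ we get $|F_x|\lesssim(1+|\psi|)/B$. Since $|wA'|\ge c$, this gives $\psi=O(1)$. Hence $\mu$, $F_\rho$ and $F_x$ are $o(1)$.
- From $\dot\eta=0$ we get $F_\eta(1-\eta^2)=o(1)$. Hence $\eta^2=1-o(1)$.
- From $\dot\theta=0$ we get $F_w=o(1)$. Since $V/\sigma^2=a^2+o(1)$, this gives $aw=\eta+o(1)$.

Thus $F=\frac12a^2w^2-\eta aw+o(1)=-\frac12+o(1)$. As $R_0=\varepsilon^2+\gamma^2+o(1)$, the risk is $\varepsilon^2+o(1)$. ∎

## F Theorem 1 and Theorem 2 Proofs

### F.1 A Leading Value Gives Recovery

Suppose the value leads. Under Assumption 1, suppose also that $r<r_c$. Apply Lemma 2 with a fixed $\delta$ so small that $\eta(T_1)^2/(2r)<\delta_1/2$. From $T_1$ on, $F<-h$ for a constant $h>0$. By symmetry, take $A>0$ at $T_1$.

We claim that for every fixed $\Delta\ge1$, uniformly on $[T_1,T_1+\Delta]$,
$$A,\nu\ge h/2,\qquad \eta^2/(2r)\le\delta_1/2+o(1),\qquad \chi(|\eta|+|\rho|)=o(1). \tag{16}$$
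For the first assertion, it suffices to show $\Pi\ge-o(1)$. Then $F<-h$ gives $\nu A\ge h/2$, and the signs persist by continuity.

**Proof of (16) under Assumption 2.** Since $|X(T_1)|\ge c\delta$, Lemma 4 keeps the trajectory in $\Omega_1$. There $w=o(1)$ and $\chi=o(1)$, so $\Pi\ge-o(1)$. Lemma 5 and (5) now give $|\dot\eta|=o(1)(1+G^2)$. Since $\int G^2=O(1)$, the overlap $\eta$ changes by $o(1)$.

**Proof of (16) under Assumption 1.** Let $k_\perp,v_\perp$ be the components of $k,v$ orthogonal to $k^\star$ and $v^\star$. Put $\rho_\perp=k_\perp\cdot v_\perp=\rho-\kappa\theta-\eta\nu$. Then
$$\dot\rho_\perp=-(r|v_\perp|^2+|k_\perp|^2)F_\rho+(r\ell_k+\ell_v)\rho_\perp .$$
Let $J=\eta^2/r+\theta^2+\rho_\perp^2/(1+r)$, so that $J\asymp\eta^2+\theta^2+\rho^2$. By (5) and Euler's identity,
$$\tfrac12\dot J=-2\Pi+O\big(|\zeta|^2|\rho_\perp F_\rho|\big)+O\big((|\ell_k|+|\ell_v|)J\big).$$

Along the whole trajectory $w$ is bounded, and hence so are $\ell_k$ and $\ell_v$. Also $|F_\rho|\lesssim|w|+\sqrt J$. The coefficient of $w^2$ in $2\Pi$ is $S/\sigma^2\ge c$, so $2\Pi\ge cw^2-CJ$. Therefore $\dot J\le CJ$ at all times.

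On $[t_0,T_1]$ we have the sharper bounds $|\ell_k|+|\ell_v|\lesssim U^2$ and
$$2\Pi\ge\beta_2W^2-2\eta W-CU(W^2+J).$$
Maximizing over $W$ gives $\frac12\dot J\le(r/\beta_2+CU)J$ on that interval. Lemmas 1 and 2 give $\int_{t_0}^{T_1}U=O(1)$ and $T_1=g_1^{-1}\log(\delta m)$. Consequently, on $[T_1,T_1+\Delta]$,
$$J\lesssim m^{-2}e^{2rT_1/\beta_2}=m^{-2(1-r/r_c)+o(1)}\to0 .$$
Thus $\eta,\rho=o(1)$ and $\Pi\ge-o(1)$, which proves (16).

**Entering the basin.** Choose a time in $[T_1,T_1+\Delta]$ at which $G^2\le C/\Delta$. At that time $s=O(1)$, and $\chi s=o(1)$ by (16). Lemma 5, (4) and (5) give
$$\Pi=o(1),\qquad A(1-\nu^2)=\dot\nu+o(1),\qquad (1-\nu)A'+\tau'(x)=o(1).$$
The second relation gives $1-\nu\le C/(h\sqrt\Delta)+o(1)$. The third then shows that $x$ exceeds any prescribed constant once $\Delta$ is large, because $-\tau'$ is bounded below on compact sets.

So for a large fixed $\Delta$ and all large $d$, we have $x>x_0$ and $E-\log\nu<\delta_1/4$. By (16) the trajectory lies in $\mathcal T$, and Lemma 3 gives recovery.

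### F.2 A Leading Key Gives a Swap

Under Assumption 2, suppose the key leads. Lemma 2 gives $|W(T_1)|\ge c\delta$ and $F(T_1)<-c\delta^2$. By Lemma 4, the trajectory stays in $\Omega_2$. Its limit points are critical points of $\Omega_2$, so it is $\iota$-swapped for large $d$.

### F.3 The Probability of Leading

Under uniform initialization, $m\zeta(0)$ is tight, and $m(\nu(0),\eta(0))$ converges in law to two independent centered Gaussians of equal variance. It suffices to show that every subsequence of dimensions has a further subsequence along which the claims hold. By Skorokhod's representation, we may therefore assume that $m\zeta(0)\to\zeta^\circ$ almost surely, with $\nu^\circ\eta^\circ\ne0$. Lemma 1 gives $gT_0=(1+o(1))\log B\to\infty$.

Suppose $r<r_c$ under Assumption 1, or $r<1$ under Assumption 2. Then $g_1-g_2\ge c$ and $r\beta_1<\beta_2$. At $T_0$ we have $|\nu|\asymp|X|\asymp u_0$ and $\eta,W=o(u_0)$, so the value leads. Symmetrically, the key leads under Assumption 2 with $r>1$.

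It remains to treat $r=1$ under Assumption 2. Pass to a subsequence along which $d^{\sigma^2}\to p\in[1,\infty]$. By (3),
$$(g_1-g_2)\Big(\frac1{g_1g_2}+\frac1{b^2}\Big)=\beta_2-\beta_1=2\sigma^2+O(\sigma^4).$$
Since $g_1,g_2\to1$ and $\sigma^2\log\lambda\to0$, we get $e^{(g_1-g_2)T_0}\to p$. Hence at $T_0$,
$$(\nu,X,\eta,W)/u_0\to(\nu^\circ,\ \nu^\circ,\ \eta^\circ/p,\ \eta^\circ/p).$$

If $|\eta^\circ|<p|\nu^\circ|$, the value leads, because $\beta_1<\beta_2$. If $|\eta^\circ|>p|\nu^\circ|$, then $p$ is finite, so $\sigma^2\log B=O(1)$ and
$$(\beta_2-\beta_1)\log(1/u_0)\lesssim\sigma^2\big(\log(1/\lambda)+\log\log B\big)\to0 .$$
In that case the key leads.

The ratio $\eta^\circ/\nu^\circ$ is standard Cauchy, so the first event has probability $\frac2\pi\arctan p$. Together with F.1 and F.2, this proves Theorem 1(a) and Theorem 2 for the flow.

### F.4 Instability Above $\sqrt3/2$

The oracle is a critical point by (4) and (5). Put $e=\sigma N/B=o(1)$ and consider the curve
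$$k=\cos\phi\;k^\star+\sin\phi\;v^\star,\qquad v=\cos(e\phi)\,v^\star-\sin(e\phi)\,k^\star .$$
To first order in $\phi$,
$$\eta=\phi,\qquad w=-\sigma N\phi,\qquad \rho=(1-e)\phi,\qquad \mu=N\big(1-e-A(B)\big)\phi .$$
By the tail bounds in A.2, the second derivative of $\Pi$ at $\phi=0$ is $N^2(q-1)/n+o(1)$. That of $(1-\nu)A+\tau$ is $e^2A(B)-B\tau'(B)=o(1)$. For $\lambda>\sqrt3/2$ we have $q<1$. So for large $d$, the Hessian at $\pm(k^\star,v^\star)$ has a negative eigenvalue.

We use the following result of Lee et al. (2019). For a $C^1$ self-map of a manifold with everywhere invertible differential, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set. It applies to the time-one map of (1), and to the PGD map for small $\alpha$. Indeed, multiplying the Hessian by the positive learning rates preserves the existence of a negative eigenvalue. This proves Theorem 1(b).

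### F.5 Projected Gradient Descent

Fix $d$. Call a set a *well* if it is a union of components of an open sublevel set of $F$, at positive distance from the other components. For small $\alpha$, smoothness implies that a PGD step has length $O(\alpha)$ and decreases $F$ by at least $\alpha G^2/2$. So PGD never leaves a well, and its limit points are critical points in that well.

As $\alpha\to0$, the iterates converge to the flow on bounded time intervals. If the flow from a given initialization enters a well, then so does PGD for all sufficiently small $\alpha$. For any finite family of wells, we can therefore choose $\bar\alpha_d$ so that this implication holds for all $\alpha\le\bar\alpha_d$ outside an event of probability $1/d$.

Apply this to small wells around $\pm(k^\star,v^\star)$ that contain no other critical point. These exist by Lemma 3. Under Assumption 2, also include the sets $\Omega_2$ for each $h\in\{1,\frac12,\dots,\frac1d\}$ at which the splitting of Lemma 4 holds. The conclusions of F.1–F.3 then transfer to PGD, which completes both proofs. ∎
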